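# How Loose Pairwise Counterfactual Bounds Can Be: Forced Near-Independence and a Three-State Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise relaxation bounds a counterfactual query by coupling two transition rows at a time. We study its worst-case error for Markov models with a fixed number of states, a common action schedule, independent time noises and an unrestricted horizon. For any two distributions on $s$ outcomes, we construct a model on $s+8$ states in which every compatible mechanism makes the two potential outcomes nearly independent, while the relaxation approximates every coupling of them. For $N\ge9$ states and zero-diagonal costs in $[0,1]$, the worst-case gap between the sharp and pairwise lower bounds lies between $1-1/(N-7)$ and $1-1/N$. Both endpoints are halved for threshold events. Enforcing consistency on every $k$ rows fails in the same way with $O(k)$ additional states. The pairwise examples reach accuracy $\varepsilon$ at horizon $2^{\mathrm{poly}(1/\varepsilon)}$. Three states behave differently. For pseudometric costs in $[0,1]$, the sharp minimum is at most the pairwise minimum raised to the power $\log_2(3/2)$, at every horizon, and equality occurs.

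## 1 Introduction

Transition probabilities determine the behavior of one world and leave the joint behavior of two worlds open. A sharp counterfactual bound optimizes over complete response mechanisms. The cheaper pairwise bound lets each pair of states choose its own coupling. We ask: *with the number of states fixed, how much can this relaxation lose as the horizon grows?*

Response-function bounds go back to Balke & Pearl (1994). Oberst & Sontag (2019) and Haugh & Singal (2023) treat dynamic models. Our starting point is Anonymous (2026), which characterizes when the pairwise lower bound $L_{\rm pair}$ equals the sharp bound $L$. Its one-step threshold examples have gap $1/6$ on three states and gaps below $1/4$ on more states. Its holding construction sustains a gap of about $0.02$ over long horizons, and it separates the stronger bivariate relaxation from $L$ by $1/1620$. For one step and the disagreement cost, $L\le 2L_{\rm pair}/(1+L_{\rm pair})$ at every state count (Angel & Spinka, 2019, Theorem 2). These results leave open whether a small model can make the relaxation uninformative.

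Ten states suffice. Consider a binary outcome that is fair in both worlds, and ask for the probability that it is $1$ in the first world and $0$ in the second. The outcome marginals alone give $[0,1/2]$. We exhibit one ten-state, nine-action model, with transition probabilities in $\{0,\frac12,1\}$, that has for each small $\varepsilon>0$ an action schedule satisfying

$$\text{pairwise interval}\supseteq[\varepsilon,\tfrac12-\varepsilon],\qquad \text{sharp interval}\subseteq[\tfrac14-\varepsilon,\tfrac14+\varepsilon].$$

The query is almost identified, yet the relaxation adds almost nothing to the outcome marginals.

**Results.** Theorem 1 gives this construction for arbitrary outcome distributions. Theorem 6 determines the worst-case additive gap on $N$ states up to $O(N^{-2})$. It also shows that on nine states the pairwise disagreement bound can tend to $0$ while the sharp bound tends to $1/2$. Theorem 7 extends the failure to local relaxations of order up to about $N/8$. Theorem 8 excludes such behavior for pseudometric costs on three states. It also shows that the three-state gap $1/6$ cannot be raised above $7/36$ for the same terminal, whatever the layers and horizon. Our lower bounds use very long schedules, so they limit guarantees that are uniform in the horizon.

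## 2 Shared mechanisms and their local relaxations

**Model.** We use the same-action, unconditioned core model of Anonymous (2026), with $N$ states and arbitrary rows. A *layer* is a stochastic matrix, and a model is a sequence of layers $P_0,\dots,P_{n-1}$. A *response law* for $P_t$ is the law of a random map $F_t$ with $F_t(i)\sim P_t(i,\cdot)$ for every state $i$. A *word* chooses one response law per layer. The maps are independent of each other and of the entrance pair $(X_0,Y_0)$, which has probability distribution $d$. Both worlds use the same maps:

$$X_{t+1}=F_t(X_t),\qquad Y_{t+1}=F_t(Y_t).$$

Let $\mathcal J$ be the set of laws of $(X_n,Y_n)$ produced by words. For a terminal cost $g$ with $0\le g_{ij}\le1$ and $g_{ii}=0$, the sharp bound $L$ is the minimum expected cost over $\mathcal J$. The *disagreement* terminal is $\mathbf 1\{i\ne j\}$. A *threshold* terminal is $\mathbf 1\{h(i)-h(j)\ge\eta\}$ with $\eta>0$.

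**Pair schemes.** A *pair scheme* chooses a coupling of $P_t(i,\cdot)$ and $P_t(j,\cdot)$ for every time $t$ and ordered pair $i\ne j$. Worlds in equal states move together. Write $\mathcal J_{\rm pair}$ for the resulting terminal laws and $L_{\rm pair}$ for their minimum cost. Dynamic programming gives

$$L_{\rm pair}=d^{T}T_0\cdots T_{n-1}g,$$

where $(T_tv)_{ij}$ is the minimum expectation of $v$ over couplings of rows $i$ and $j$.

Every word induces a pair scheme. Under any pair scheme, each world's next state has its prescribed law given the past of both worlds. We use this fact without further comment.

**Local consistency.** For $k\ge2$, a *level-$k$ scheme* specifies at each time a joint response law for every set of at most $k$ rows. These laws have the prescribed marginals and agree on overlaps. The worlds move by the two-row laws. With the corresponding notation,

$$\mathcal J\subseteq\mathcal J_k\subseteq\mathcal J_2\subseteq\mathcal J_{\rm pair},\qquad L_{\rm pair}\le L_2\le L_k\le L.$$

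Level $2$ is the bivariate relaxation of Anonymous (2026, Appendix E.1), which follows Haugh & Singal (2023). Level $N$ is exact. Distances between laws are in total variation.

## 3 Near-independence that the pairwise relaxation misses

**Theorem 1 (Forced near-independence).** *Let $\mu,\nu$ be distributions on $s\ge2$ outcomes. There are nine layers on $s+8$ states, and a fixed entrance pair, with the following property. For every $\varepsilon\in(0,1)$, some schedule of these layers, of length $2^{\mathrm{poly}(1/\varepsilon)}$, has $X_n\sim\mu$, $Y_n\sim\nu$, and:*

*(a) every law in $\mathcal J$ is within $\varepsilon$ of $\mu\otimes\nu$;*

*(b) every coupling of $\mu$ and $\nu$ is within $\varepsilon$ of a law in $\mathcal J_2$.*

*If $\mu$ and $\nu$ are uniform on two outcomes, all transition probabilities lie in $\{0,\frac12,1\}$.*

In the construction, each world waits for a rare event and then draws its outcome. A bivariate scheme can almost always synchronize the two waits. A complete mechanism almost never can, so the two outcomes come from different, independent noises.

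**Keep the worlds on separate tracks.** Worlds that meet cannot separate again. We therefore run two copies of a small model. The *double* of a layer on $V$ acts on $\{A,B\}\times V$ by keeping the track label and updating the second coordinate. A response law may couple the two tracks arbitrarily.

**Definition 2 (Seed).** *A level-$k$ seed is a finite sequence of layers on a set $V\supseteq\{0,1\}$, with constants $\rho\in(0,1)$ and $0\le a<b$. From either input $0$ or $1$, the sequence ends at $1$ with probability $\rho$ and at $0$ otherwise. In its double, with one world on each track:*

*(i) under every word, either pair of unequal input bits gives unequal output bits with probability at least $b$;*

*(ii) under some level-$k$ scheme, equal inputs give equal outputs, and either pair of unequal inputs gives unequal outputs with probability at most $a$.*

**Lemma 3 (A five-layer seed).** *The following layers on $\{0,1,2\}$ form a level-$2$ seed with $\rho=3/8$, $a=3/16$ and $b=1/4$. A two-element entry denotes a fair choice.*

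| Layer | from $0$ | from $1$ | from $2$ |
|---|---|---|---|
| 1 | $0$ | $\{1,2\}$ | $2$ |
| 2 | $\{0,1\}$ | $1$ | $2$ |
| 3 | $\{1,2\}$ | $\{0,2\}$ | $\{0,1\}$ |
| 4 | $1$ | $0$ | $\{0,2\}$ |
| 5 | $0$ | $\{0,1\}$ | $1$ |

*Proof.* Consider the state after layer 3. From state $1$ the output is $0$. From state $2$ it is a fair bit drawn at layer 4, and from state $0$ it is a fair bit drawn at layer 5. Hence two distinct states give unequal outputs with probability exactly $1/2$ under every pair scheme. Either input reaches state $1$ after layer 3 with probability $1/4$, so $\rho=3/8$.

Now take unequal inputs. One world randomizes at layer 1 and the other at layer 2. Listing the world with input $0$ first, their states before layer 3 are uniform on $\{0,1\}\times\{1,2\}$.

Under a word, let $f,f'$ be the realized layer-3 maps on the two respective tracks. The four equally likely state pairs compare the neighboring entries of the cycle

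$$f(0),\quad f'(1),\quad f(1),\quad f'(2).$$

These entries are not all equal, because $f(0)\ne0$, $f(1)\ne1$ and $f'(2)\ne2$. A nonconstant cycle changes value at least twice. The states after layer 3 therefore differ with probability at least $1/2$, which proves (i) with $b=1/4$.

For (ii), let rows $(A,i)$ and $(B,i)$ make identical moves. At layer 3, for $i\ne j$, let rows $(A,i)$ and $(B,j)$ both move to the third state with probability $1/2$, and to $(A,j)$ and $(B,i)$ otherwise. Couple all remaining row pairs independently. This level-$2$ scheme preserves equal bits. Unequal inputs give unequal outputs with probability $\frac34\cdot\frac12\cdot\frac12=\frac3{16}$. □

**Turn the seed into a rare event.** Fix any seed and add a dormant state $\bot$ to each track, giving $2(|V|+1)$ track states. Call the other track states *live*. Throughout, unspecified rows stay in place. Define three deterministic layers:

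- **Wake** sends $\bot$ to $0$ on each track.
- **Start** sends the live states of track $A$ to $(A,0)$ and those of track $B$ to $(B,1)$.
- **Test** sends $0$ to $\bot$ on each track.

A *round* consists of Start, $\ell$ copies of the doubled seed, and Test. A *trial* consists of Wake followed by $m$ rounds. A world *passes* if it is live at the end of the trial.

**Lemma 4 (Separation of joint passes).** *Given a level-$k$ seed and $\delta\in(0,1)$, there are $\ell,m$ such that each world passes with probability $p=\rho^m\le\delta$. With one world on each track, both pass with probability at most $\delta p$ under every word, and at least $(1-\delta)p$ under the seed's level-$k$ scheme.*

*Proof.* A live world survives a round with probability $\rho$. Suppose both worlds are live before round $j$, and let $x_j$ be the probability that their bits differ just before Test. Start makes the inputs unequal. Applying Definition 2 to the $\ell$ successive seeds gives $x_j\ge b^\ell$ for a word and $x_j\le a^\ell$ for the scheme.

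Both bits have mean $\rho$, so both worlds survive with probability $\rho-x_j/2$. The joint pass probability is therefore

$$p\prod_{j=1}^m\Bigl(1-\frac{x_j}{2\rho}\Bigr).$$

The product is at most $\exp(-mb^\ell/(2\rho))$ for a word and at least $1-ma^\ell/(2\rho)$ for the scheme. Choose $c\in(a,b)$ and $m=\lceil c^{-\ell}\rceil$. As $\ell\to\infty$, we have $mb^\ell\to\infty$, $ma^\ell\to0$ and $\rho^m\to0$. □

**Repeat until the event occurs.** Start at $((A,\bot),(B,\bot))$ and run $R$ trials. Follow each trial by an **Exit** layer, which moves live states to absorbing states outside the tracks. Let $\sigma,\tau$ be the indices of the trials passed by the two worlds, with value $R+1$ if none is passed. Each has the law $\gamma$ of a geometric variable with parameter $p$, capped at $R+1$.

**Lemma 5 (Two waiting times).** *With the parameters of Lemma 4, the law of $(\sigma,\tau)$ under every word is within $2\delta$ of $\gamma\otimes\gamma$. Under the seed's scheme, $\Pr(\sigma\ne\tau)\le2\delta$.*

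*Proof.* Compare a word with two independent sequences of trials. While both worlds remain on their tracks, the pass indicators have means $p$ in both processes. Their joint pass probabilities both lie in $[0,\delta p]$, since $p^2\le\delta p$. The two conditional laws are thus within $2\delta p$. Once a world has exited, the conditional laws coincide.

Couple the two processes optimally, one trial at a time. Both worlds reach trial $r$ with probability at most $(1-p)^{r-1}$. The coupling therefore fails with probability at most

$$\sum_{r\ge1}(1-p)^{r-1}\,2\delta p=2\delta .$$

Under the scheme, a trial entered by both worlds is passed by exactly one with probability at most $2\delta p$. The same sum bounds $\Pr(\sigma\ne\tau)$. □

*Proof of Theorem 1.* Use the seed of Lemma 3, which gives eight track states, and add the $s$ outcomes as absorbing states. Exit draws from $\mu$ at live states of track $A$ and from $\nu$ at live states of track $B$. After the $R$ trials, append Wake and Exit, so that both worlds end at outcomes. The five seed layers, Wake, Start, Test and Exit are the nine layers. Put $\delta=\varepsilon/3$ and $R=\lceil p^{-1}\ln(1/\delta)\rceil$. Every atom of $\gamma$ is then at most $\delta$.

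For a word, Lemma 5 gives $\Pr(\sigma=\tau)\le\sum_r\gamma(r)^2+2\delta\le\varepsilon$. Condition on all maps outside the Exit layers. This determines $\sigma$, $\tau$ and the rows from which the worlds exit. If $\sigma\ne\tau$, the outcomes are read from two independent maps and have law $\mu\otimes\nu$. This proves (a).

Given a coupling $\pi$ of $\mu$ and $\nu$, use the seed's scheme during the trials. At each Exit, draw $(u,v)\sim\pi$ and send the live states of the two tracks to $u$ and $v$ respectively. Conditional on $\sigma=\tau$, the outcomes have law $\pi$. Lemma 5 now gives (b).

Finally, take $c=1/5$ in Lemma 4. Then $m=5^\ell$, $ma^\ell=(15/16)^\ell$ and $mb^\ell=(5/4)^\ell$. Thus $\ell=O(\log(1/\delta))$ suffices, $m=\mathrm{poly}(1/\delta)$, and the horizon is $2^{\mathrm{poly}(1/\varepsilon)}$. □

**What supplies the identification.** The scheme in (b) uses the same couplings whenever a layer recurs, and (a) covers all words. The theorem therefore also holds when response laws are tied by action.

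Independence across time is essential. From a fixed entrance pair, the past maps determine the current pair of states. Any pair scheme can then be realized by letting the law of $F_t$ depend on those maps, with every row still correct given the past. In this model, the assumption of independent time noises alone shrinks the identified set from almost all couplings to almost one.

## 4 The worst-case gap at a fixed state count

Let $\Gamma_N$ be the supremum of $L-L_{\rm pair}$ over all $N$-state models, horizons, entrances and terminals of Section 2. Let $\Gamma_N^{\rm thr}$ be the supremum over threshold terminals.

**Theorem 6 (Worst-case gap).** *For every $N\ge9$,*

$$1-\frac1{N-7}\le\Gamma_N\le1-\frac1N,\qquad \frac12\Bigl(1-\frac1{N-7}\Bigr)\le\Gamma_N^{\rm thr}\le\frac12\Bigl(1-\frac1N\Bigr).$$

*The lower bounds are approached with a single entrance pair, transition probabilities in $\{0,\frac12,1\}$, and $L_2\to0$. The first uses the disagreement terminal.*

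*Proof.* For the lower bounds, we record the waiting time in the outcome. Put $s=N-7$. Use the eight track states and absorbing states $o_1,\dots,o_{s-1}$, and apply Lemma 4 with $\delta<1/s$. For $0\le j<s$, let $r_j$ be the least $r\ge0$ with $1-(1-p)^r\ge j/s$.

Run $R=r_{s-1}$ trials. When $r_{j-1}<r\le r_j$, the Exit after trial $r$ sends live states to $o_j$. A last layer sends all track states to one fixed track state, which we call $o_s$. Each $o_j$ has probability at most $1/s+\delta$ in either world.

The outcomes $X_n,Y_n$ are the same function of $\sigma,\tau$ respectively. By Lemma 5, $L_2\le2\delta$ for every terminal, and every word satisfies

$$\Pr(X_n\ne Y_n)\ge1-1/s-3\delta .$$

Now set $h(o_j)=j/s$, $h=0$ elsewhere, and $\eta=1/s$. Under the product law, the threshold event has half the disagreement probability. Every word therefore gives it probability at least $\frac12(1-1/s-\delta)-2\delta$. Let $\delta\to0$.

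For the upper bounds, take the word that samples all rows independently. It suffices to bound its excess at each entrance pair $i\ne j$ and then average over $d$. Let $\mu,\nu$ be the terminal marginals from $i,j$. The worlds move independently until they meet, and meeting makes the cost zero. The word therefore costs at most $\mathbb E_{\mu\otimes\nu}\,g$.

The pairwise optimum equals $\mathbb E_\pi g$ for some coupling $\pi$ of $\mu$ and $\nu$. For independent samples $(X,Y),(X',Y')$ from $\pi$, put

$$\Delta=g_{XY'}+g_{X'Y}-g_{XY}-g_{X'Y'} .$$

Then $\mathbb E_{\mu\otimes\nu}\,g-\mathbb E_\pi g=\frac12\mathbb E\Delta$. We have $\Delta=0$ when $X=X'$, which has probability $\sum_x\mu(x)^2\ge1/N$. Since $\Delta\le2$, this gives $\Gamma_N\le1-1/N$.

For a threshold terminal, suppose $g_{XY'}=g_{X'Y}=1$. Then $[h(X)-h(Y)]+[h(X')-h(Y')]\ge2\eta$, so $g_{XY}+g_{X'Y'}\ge1$. Hence $\Delta\le1$ always, which halves the bound. □

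**Deterministic rows are inessential.** The binary-successor class of Anonymous (2026) requires two successors of positive probability in each row. To meet this requirement, give each deterministic row above a second successor of probability $\xi$. Overwriting those responses turns a word of the new model into a word of the old one. Adding independent errors turns a scheme of the old model into a scheme of the new one. Either operation changes the terminal law by at most $2n\xi$, so the lower bounds persist as $\xi\to0$.

**Higher-order consistency.** Lemmas 4 and 5 apply to a seed of any level. Appendix A constructs, for every even $k\ge2$, a level-$k$ seed on $4k+6$ states. This gives $8k+14$ track states in place of eight, and the proofs above yield the following.

**Theorem 7 (Failure of local relaxations).** *Let $k\ge2$ be even and $\varepsilon\in(0,1)$. For any $\mu,\nu$ on $s$ outcomes, some model on $s+8k+14$ states satisfies Theorem 1(a) and (b) with $\mathcal J_k$ in place of $\mathcal J_2$. For every $N\ge8k+15$, some $N$-state model with the disagreement terminal has*

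$$L_k\le\varepsilon,\qquad L\ge1-\frac1{N-8k-13}-\varepsilon .$$

These models use general transition probabilities. They show that a local relaxation needs order linear in $N$ before a small relaxed disagreement can guarantee a small sharp disagreement at all horizons.

## 5 A boundary at three states

A *directed quasimetric* is a nonnegative zero-diagonal cost that satisfies the triangle inequalities. A *pseudometric* is a symmetric one.

**Theorem 8 (Three-state power law).** *Consider three states with arbitrary rows, horizon and entrance. If $g$ is a pseudometric with values in $[0,1]$, then*

$$L\le L_{\rm pair}^{\,\log_2(3/2)}\qquad\text{and}\qquad L-L_{\rm pair}\le\frac7{36}.$$

*The exponent in the first inequality cannot be increased. The second inequality also holds for directed quasimetrics with $g_{ij}+g_{ji}\le1$.*

The last class contains all three-state threshold terminals except the six supported on a single ordered pair (Anonymous, 2026, Appendix C.1). In particular, it contains the strict-order terminal of that paper's gap-$1/6$ example.

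**Isolate one fair layer.** For a map $f$, let $P_f$ be its deterministic layer. For a permutation $\beta$, let $D_\beta$ be the layer whose row $i$ is uniform on the two states other than $\beta(i)$. These are the D-fair layers of Anonymous (2026). For quasimetric costs, they account for all incompatibility on three states.

**Lemma 9 (Layer decomposition).** *Every three-state layer is a convex combination $P=\omega D_\beta+\sum_f\lambda_fP_f$ such that, for every directed quasimetric $v$, its pairwise backup is*

$$(Tv)_{ij}=\frac\omega2\,v_{\beta(j)\beta(i)}+\sum_f\lambda_f\,v_{f(i)f(j)}. \tag{1}$$

*Proof.* Order the entries of each column decreasingly, breaking ties arbitrarily. Column $l$ is then a nonnegative combination $\sum_Ux_{l,U}\mathbf 1_U$ over its three nested initial sets of rows. The row sums give

$$\sum_{l,U}x_{l,U}\mathbf 1_U=\mathbf 1,\qquad x\ge0 .$$

At a vertex of this polytope, the indicators with positive weight are linearly independent. If their sets include a partition of the rows, independence forces weight one on that partition and zero elsewhere. The resulting layer is deterministic.

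Suppose instead that they include no partition. Then no singleton occurs. Indeed, if $\{0\}$ occurred, then $\{1,2\}$ and the full set would be absent, as would one other singleton, say $\{1\}$. Covering row $1$ would require weight one on $\{0,1\}$, which would overcover row $0$. So only two-element sets occur, and the equations give all three of them weight $1/2$. Each column has exactly one such set. There is thus at most one vertex of this kind, and its layer is some $D_\beta$. Writing $x$ as a convex combination of vertices gives the decomposition.

Call a coupling of two rows *maximal* if its mass at each $(l,l)$ is the smaller of their masses at $l$. On three states it is unique, because the leftover masses have disjoint supports and one support has at most one point.

The maximal coupling is also optimal for $v$. A nonmaximal coupling has mass at some $(y,l)$ and $(l,y')$ with $y,y'\ne l$. Moving equal amounts to $(l,l)$ and $(y,y')$ increases the diagonal mass without increasing the cost. An optimal coupling with the largest diagonal mass is therefore maximal.

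All components of the decomposition respect the chosen column orders. Minima of two entries in a column therefore add across components, so mixing their maximal couplings gives the maximal coupling for $P$. For $D_\beta$ and $i\ne j$, the maximal coupling puts half its mass on the diagonal and half on $(\beta(j),\beta(i))$. This proves (1). □

**Lemma 10 (Contraction at the fair layer).** *For every pseudometric $\psi$, some response law for $D_\beta$ satisfies $\mathbb E\,\psi_{F(i)F(j)}\le\frac23\psi_{\beta(i)\beta(j)}$ for all $i,j$.*

*Proof.* Relabel the rows so that $\beta$ is the identity. For $\{i,j,l\}=\{0,1,2\}$, put $u_l=\frac12(\psi_{il}+\psi_{jl}-\psi_{ij})\ge0$, so that $\psi_{ij}=u_i+u_j$. Let $q_l$ be uniform on the two maps

$$(i,j,l)\mapsto(l,i,i),\qquad (i,j,l)\mapsto(j,l,j).$$

This law has the required marginals. It halves $\psi_{il}$ and $\psi_{jl}$, and gives value $\frac12\psi_{ij}+u_l$ on the remaining pair. If some $u_l=0$, use $q_l$. Otherwise mix the laws $q_l$ with weights $\psi_{ij}/(Zu_l)$, where

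$$Z=\sum_l\frac{u_i+u_j}{u_l}\ge6$$

because $x+1/x\ge2$. The mixture multiplies every distance by $\frac12+\frac1Z\le\frac23$. □

*Proof of Theorem 8.* Decompose each layer by Lemma 9 and define the linear operators

$$(M_t(z)v)_{ij}=z\,\omega_t\,v_{\beta_t(i)\beta_t(j)}+\sum_f\lambda_{t,f}\,v_{f(i)f(j)} .$$

For $z\ge0$ they are monotone and preserve pseudometrics. Write

$$\Phi(z)=d^TM_0(z)\cdots M_{n-1}(z)\,g=\sum_{j\ge0}c_jz^j .$$

The coefficients are nonnegative. Their sum is at most one, since each $M_t(1)$ averages entries and $g\le1$. By (1), $L_{\rm pair}=\Phi(1/2)$.

Construct a word backward from $\psi_n=g$. The value $\psi_{t+1}$ of any suffix word is an average of pullbacks of $g$, hence a pseudometric. At time $t$, use $f$ with probability $\lambda_{t,f}$, and use the law of Lemma 10 for $\psi_{t+1}$ with probability $\omega_t$. This is a response law for $P_t$, and $\psi_t\le M_t(2/3)\psi_{t+1}$. Thus $L\le\Phi(2/3)$.

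For $\alpha=\log_2(3/2)$, we have $(2/3)^j=(2^{-j})^\alpha$. Jensen's inequality, with the missing mass $1-\sum_jc_j$ placed at zero, gives $\Phi(2/3)\le\Phi(1/2)^\alpha$. Also,

$$\Phi(2/3)-\Phi(1/2)\le\max_{j\ge0}\bigl[(2/3)^j-2^{-j}\bigr]=\tfrac7{36}.$$

The values for $j=0,\dots,4$ are $0,\frac16,\frac7{36},\frac{37}{216},\frac{175}{1296}$, and $(2/3)^j<\frac7{36}$ for $j\ge5$.

Now let $g$ be a directed quasimetric with $g+g^T\le1$. By (1), the pairwise backup preserves directed quasimetrics and is additive on them. Take an optimal word for the pseudometric $g+g^T$. Its excess over the pairwise value is at most $7/36$ and equals the sum of its nonnegative excesses for $g$ and $g^T$. This bounds the gap for $g$.

For sharpness, take one layer $D_{\rm id}$, the disagreement terminal, and the uniform entrance on $01,12,20$. No admissible map is constant, so at least two of the three pairs stay unequal. Hence $L_{\rm pair}=1/2$ and $L=2/3=(1/2)^\alpha$. □

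**What remains open.** For the disagreement terminal, $L_{\rm pair}\to0$ forces $L\to0$ uniformly in the horizon on three states, and does not on nine. We do not settle the cases $4\le N\le8$. We also do not know whether a horizon superpolynomial in $1/\varepsilon$ is necessary in Theorem 1.

## 6 Related work

**Simultaneous couplings.** The fair three-row conflict in layer 3 of Lemma 3 appears in Angel & Spinka (2019) and is the running example of Anonymous (2026). The laws $q_l$ in Lemma 10 are that paper's fair coalescers. One-step approximation guarantees are developed by Kleinberg & Tardos (2002) and Li & Anantharam (2019). Fill & Machida (2001) show that pairwise monotone couplings need not have a joint realization. Qi & Xiong (2026) give two-stage harm bounds with three intermediate states and study sensitivity to stage independence. Our results concern what such conflicts can accumulate to over an unbounded horizon at a fixed state count.

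**Amplification.** Waiting for the first of many long conjunctions is the tribes construction of Ben-Or & Linial (1985), a standard example in noise sensitivity (Benjamini et al., 1999). Related rare-event amplification with bounded memory appears in Freivalds (1981) and Brody & Verbin (2010). Here the discrepancy being amplified is forced on every complete mechanism, while the relaxation can make it arbitrarily smaller in ratio. The four-cycle count in Lemma 3 is a Bell-type inequality (Clauser et al., 1969).

**Standard ingredients.** Pair schemes are the Markov couplings of bicausal transport (Moulos, 2021). The upper bound in Theorem 6 uses Doeblin's independence coupling; see Grimmett & Holmes (2025). The vertices in Lemma 9 are the minimal balanced collections on three elements (Shapley, 1967). Level-$k$ schemes follow Sherali & Adams (1990). Appendix A uses the familiar obstruction to balancing an odd number of signs (Grigoriev, 2001).

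## A A seed for every consistency level

**Lemma 11.** *For every even $k\ge2$, there is a level-$k$ seed on $4k+6$ states.*

*Proof.* Put

$$\kappa=k+1,\qquad W=I-\frac1\kappa\mathbf 1\mathbf 1^T\in\mathbb R^{\kappa\times\kappa},\qquad \lambda=\frac1{12\kappa^5},\qquad H=2\kappa\lambda .$$

The states are $0$, $1$ and the triples $(x,i,z)\in\{0,1\}\times\{1,\dots,\kappa\}\times\{\pm1\}$. Use the following layers, with unspecified rows fixed.

1. State $0$ moves to $(0,i,+1)$ for a uniform $i$.
2. State $1$ moves to $(1,j,+1)$ for a uniform $j$.
3. Each triple replaces its sign by a fair sign.
4. There is one layer for each $e=(i,z,j,z')$, in a fixed order. In it, states $(0,i,z)$ and $(1,j,z')$ each move to $1$ with probability $\lambda_e=\lambda(1+W_{ij}zz')$ and otherwise stay.
5. Every triple moves to $0$.

Each triple faces the same multiset of $2\kappa$ probabilities in step 4, and their sum is $H<1$. The probability $\rho\in(0,1)$ of output $1$ is therefore the same from every triple, and hence from both inputs.

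**Joint outputs.** Suppose the worlds enter step 4 at $(0,i,z)$ and $(1,j,z')$ on different tracks, and put $e=(i,z,j,z')$. If both output $1$ with probability $B$, their outputs differ with probability $2(\rho-B)$.

They can move to $1$ simultaneously only in layer $e$. They both move to $1$ in different layers with probability at most $H^2$, by summing over pairs of layers. Every word thus has

$$B\le\lambda_e+H^2 . \tag{2}$$

If all random rows in each layer of step 4 share one coin, neither world has moved before layer $e$ with probability at least $1-2H$. Since $\lambda_e\le H$, this choice gives

$$B\ge\lambda_e(1-2H)\ge\lambda_e-2H^2 . \tag{3}$$

**Complete laws.** For unequal inputs, $i$ and $j$ are drawn in different layers, so they are independent and uniform. Under a word, the map in step 3 is independent of them. It supplies sign vectors $z,z'\in\{\pm1\}^\kappa$ for the rows available to the two worlds. Because $W$ is an orthogonal projection, $z^TWz'\le\kappa$. Hence $\mathbb E\lambda_e\le\lambda(1+1/\kappa)$. By (2), Definition 2(i) holds with

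$$b=2\bigl[\rho-\lambda(1+1/\kappa)-H^2\bigr].$$

**Local laws.** Use the same draw on both tracks in steps 1 and 2, and the shared coins in step 4. In step 3, any set of at most $k$ rows involves at most $k$ indices. Assign signs to those indices by sampling without replacement from $k/2$ plus signs and $k/2$ minus signs. Every row takes the sign of its index.

These laws have fair marginals and agree on overlaps, so they define a level-$k$ scheme. Equal inputs give equal outputs. Signs with equal indices agree, and signs with distinct indices have correlation $-1/(k-1)$. Therefore

$$\sum_{i,j}W_{ij}\,\mathbb E[z_iz'_j]=k+\frac{k}{k-1}=\kappa+\frac1{k-1}.$$

By (3), Definition 2(ii) holds with

$$a=2\Bigl[\rho-\lambda(1+1/\kappa)-\frac{\lambda}{\kappa^2(k-1)}+2H^2\Bigr].$$

This number is nonnegative because it bounds a probability from above. Finally, $3H^2=\lambda/\kappa^3$, so

$$b-a=2\lambda\Bigl(\frac1{\kappa^2(k-1)}-\frac1{\kappa^3}\Bigr)>0 .\qquad\square$$
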